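# Exact Approximation Ratios for Shampoo, Eigen-Adam and SOAP in Structured Fisher Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong, Scetbon, Ma and Meeds derived Shampoo, Eigen-Adam and SOAP as approximate solutions to a Frobenius-norm fitting problem for the Fisher information matrix (FIM). Their theorems do not compare these solutions with the optimum. We determine the exact worst-case ratio between each method's squared error and that of the best Kronecker product. For an $m\times n$ layer with $m\le n$, the ratio is $m+n-1$ for the optimally rescaled product of Shampoo's statistics, $mn$ under trace normalization, and $n$ for SOAP. It is also $n$ for Eigen-Adam, against products with one diagonal factor. If the target is the $\theta$-th power of the FIM, Shampoo's ratio is finite exactly when $\frac12\le\theta\le1$, and dimension-free only when $\theta=\frac12$. At that power the sharp constants are $3$, $3$ and $4$ for Shampoo, Eigen-Adam and SOAP. Finally, no fixed linear state of size $o(m^2n)$ improves on the ratio $m+n-1$ by more than a factor $2+o(1)$, whereas a statistic of gradient pairs attains ratio $3$.

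## 1 Introduction

Matrix optimizers replace the FIM $F$ of a layer by a structured matrix that is cheap to store. Gong et al. (2025) proposed to choose this matrix by minimizing its Frobenius distance to $F$. Write $L=\mathbb E[GG^T]$ and $R=\mathbb E[G^TG]$, where $G$ is the gradient. Their Theorem 3.1 shows that a multiple of $R^{1/2}\otimes L^{1/2}$ minimizes an upper bound on the distance. Their Theorems 3.2 and 3.3 obtain Eigen-Adam and SOAP from one round of alternating optimization.

Neither argument says how far the result is from optimal. Indeed, $R^{1/2}\otimes L^{1/2}$ need not be proportional to $F$ even when $F$ is a Kronecker product. Morwani et al. (2024) showed that $R\otimes L$ does not have this defect, and that it is one power iteration towards the best Kronecker product. For general $F$, their evidence for near-optimality is empirical. To our knowledge, the worst-case ratio has not been determined for any of the three methods.

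Our contributions are:

- We find the exact ratios of all three methods for the objective of Gong et al., in every dimension (Sec. 3).
- We identify the powers of the FIM that Shampoo's statistics can approximate, and find the ratio for each up to an additive constant. For the square root we obtain sharp dimension-free constants for tensors of any order (Sec. 4).
- We determine, up to constants, the best ratio achievable by fixed linear states with memory at least a constant multiple of Shampoo's. We also give a quadratic statistic that escapes the lower bound (Sec. 5).

## 2 Preliminaries

### 2.1 Basic notation and setup

Let $G\in\mathbb R^{m\times n}$ with $2\le m\le n$, and let $g$ stack the columns of $G$. The FIM $F=\mathbb E[gg^T]$ acts on $\mathbb R^n\otimes\mathbb R^m$. Every positive semidefinite (PSD) matrix arises in this way, and we assume $F\ne0$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The effective rank of a nonzero PSD matrix is $r(A)=(\operatorname{Tr}A)^2/\|A\|^2\ge1$. The partial traces are the linear maps with $\operatorname{Tr}_1(X\otimes Y)=\operatorname{Tr}(X)Y$ and $\operatorname{Tr}_2(X\otimes Y)=\operatorname{Tr}(Y)X$. Thus $L=\operatorname{Tr}_1F$ and $R=\operatorname{Tr}_2F$.

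Let $U_L$ and $U_R$ be orthonormal eigenbases of $L$ and $R$. We study three approximations:

- $F_{\rm Sh}=R\otimes L/\operatorname{Tr}F$;
- $F_{\rm EA}$, the orthogonal projection of $F$ onto the matrices that are diagonal in the basis $I\otimes U_L$;
- $F_{\rm SOAP}$, the same projection for the basis $U_R\otimes U_L$.

The last two are the solutions in Theorems 3.2 and 3.3 of Gong et al.

### 2.2 Approximation ratios

For a PSD target $C$ and a matrix $Q$, define
$$
\operatorname{opt}(C)=\min_{A,B\succeq0}\|C-A\otimes B\|^2,\qquad \operatorname{err}(C,Q)=\min_{c\in\mathbb R}\|C-cQ\|^2 .
$$
The second quantity ignores a scalar factor, which only changes the layer's learning rate. We write $\operatorname{opt}_{\rm d}(C)$ when $A$ is required to be diagonal.

The *ratio* of a method is the smallest $\rho$ such that its squared error is at most $\rho$ times the benchmark for every $F$. Our upper bounds hold for every choice of eigenbases. Our lower bounds for Eigen-Adam and SOAP persist when $L$ and $R$ have simple spectra, so they do not depend on how ties are broken.

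## 3 Exact ratios for structured FIM approximation

**Table 1.** Worst-case ratios. The last two entries of the bottom row are suprema over $m,n$. All other entries are exact for every $m,n$.

| | Shampoo, best scale | Shampoo, trace-normalized | Eigen-Adam | SOAP |
|---|---|---|---|---|
| Benchmark | $\operatorname{opt}$ | $\operatorname{opt}$ | $\operatorname{opt}_{\rm d}$ | $\operatorname{opt}$ |
| Target $F$ | $m+n-1$ | $mn$ | $n$ | $n$ |
| Target $F^{1/2}$ | $3$ | $3$ | $3$ | $4$ |

### 3.1 Shampoo: product of the two statistics

**Theorem 3.1 (Shampoo ratio).** *Let $A\otimes B$ attain $\operatorname{opt}(F)$. Then*
$$
\operatorname{err}(F,R\otimes L)\le\Big(1+\frac{n-1}{r(A)}+\frac{m-1}{r(B)}\Big)\operatorname{opt}(F)\le(m+n-1)\operatorname{opt}(F),\tag{1}
$$
$$
\|F-F_{\rm Sh}\|^2\le\frac{mn}{r(F)}\operatorname{opt}(F)\le mn\operatorname{opt}(F).\tag{2}
$$
*The constants $m+n-1$ and $mn$ are best possible for every $m,n$.*

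The proof is in App. B.1. It needs neither a spectral gap nor closeness of $F$ to a Kronecker product. By (1), the direction $R\otimes L$ can be far from optimal only when an optimal factor has small effective rank.

### 3.2 Eigen-Adam: one rotated side

Eigen-Adam does not rotate the first tensor factor, so its benchmark is $\operatorname{opt}_{\rm d}$. This family contains the matrices $I\otimes B$ used in the first alternating step of Gong et al.

**Theorem 3.2 (Eigen-Adam ratio).** *We have $\|F-F_{\rm EA}\|^2\le n\operatorname{opt}_{\rm d}(F)$. The constant $n$ is best possible for every $m,n$.*

### 3.3 SOAP: two rotated sides

Since $R\otimes L$ is diagonal in SOAP's basis, SOAP inherits the bound (1). Refitting the eigenvalues removes the dependence on the smaller dimension.

**Theorem 3.3 (SOAP ratio).** *We have $\|F-F_{\rm SOAP}\|^2\le n\operatorname{opt}(F)$. The constant $n$ is best possible for every $m,n$.*

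Both theorems are proved in App. B.2.

**Choice of benchmark.** One could instead compare these two methods with the best member of their own families, with the rotations free. No finite ratio then exists: the example in App. B.2 belongs to both families, and neither method recovers it.

## 4 Powers of the FIM: dimension-free bounds at the square root

### 4.1 Shampoo: the admissible exponents

Square-root natural gradient descent preconditions with $F^{1/2}$, so it is natural to vary the power of the target. For $\theta>0$, let $\rho_\theta$ be the smallest constant such that
$$
\operatorname{err}(F^\theta,R^\theta\otimes L^\theta)\le\rho_\theta\operatorname{opt}(F^\theta)\quad\text{for all }F.
$$

**Theorem 4.1 (All powers).** *If $\theta\notin[\frac12,1]$, then $\rho_\theta=\infty$. If $\theta\in[\frac12,1]$ and $\gamma=2\theta-1$, then*
$$
1+(m-1)^\gamma+(n-1)^\gamma\ \le\ \rho_\theta\ \le\ \tfrac43+m^\gamma+n^\gamma.\tag{3}
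$$
*The lower bound is the exact value at $\theta=\frac12$ and $\theta=1$.*

The proof is in App. B.4. The two bounds differ by at most $7/3$. We do not know the exact value for $\frac12<\theta<1$.

No other function of $(L,R)$ does better. The matrix $F_{\rm Sh}$ has the same $L$ and $R$ as $F$, and $\operatorname{opt}(F_{\rm Sh}^\theta)=0$. Any rule with a finite ratio must therefore return a multiple of $R^\theta\otimes L^\theta$.

### 4.2 Square root: sharp constants for tensors

Let $F$ act on $\mathbb R^{n_0}\otimes\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_k}$, with $k\ge1$. Mode $0$ is not rotated, and $n_0=1$ is allowed. Let $L_j$ be the partial trace of $F$ over all modes except $j$.

Let $F_{\rm rot}$ be the diagonal part of $F$ in the product of the standard basis of mode $0$ with eigenbases of $L_1,\dots,L_k$. This is Eigen-Adam when $k=1$, and SOAP when $k=2$ and $n_0=1$. When $n_0=1$, put $F_{\rm Sh}=L_1\otimes\dots\otimes L_k/(\operatorname{Tr}F)^{k-1}$. The benchmark family is
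$$
\mathcal K=\{S\otimes A_1\otimes\dots\otimes A_k:\ S\succeq0\text{ diagonal},\ A_j\succeq0\}.
$$

**Theorem 4.2 (Square-root ratios).** *Let $\Delta=\min_{K\in\mathcal K}\|F^{1/2}-K\|^2$.*

*(a) If $n_0=1$ and $k\ge2$, then $\|F^{1/2}-F_{\rm Sh}^{1/2}\|^2\le(k+1)\Delta$. The constant is best possible whenever $n_1,\dots,n_k\ge2$, even if rescaling is allowed.*

*(b) In all cases, $\|F^{1/2}-F_{\rm rot}^{1/2}\|^2\le(k+2)\Delta$. No smaller constant holds in all dimensions. For $k\ge2$, this remains true with $n_0=1$.*

The proof is in App. B.3. Thus the matrix $R^{1/2}\otimes L^{1/2}$ of Gong et al. does have a dimension-free guarantee, as an approximation of $F^{1/2}$. The corresponding update is $L^{-1/2}GR^{-1/2}$.

## 5 Beyond Shampoo's statistics

### 5.1 Linear states: memory versus accuracy

A *linear scheme of size $d$* fixes symmetric matrices $W_1,\dots,W_d$ and stores the numbers $\mathbb E[g^TW_jg]=\langle F,W_j\rangle$. From these numbers it computes a PSD Kronecker product $Q$ by an arbitrary rule. Its ratio compares $\operatorname{err}(F,Q)$ with $\operatorname{opt}(F)$. Adam's second moment and Shampoo's two statistics are states of this kind.

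**Theorem 5.1 (Optimal linear states).** *Every linear scheme of size $d$ has ratio*
$$
\rho\ \ge\ \frac{n+2}{1+4d/(m^2n)}-1.\tag{4}
$$
*Moreover, there is an absolute constant $c_0$ such that, for $c_0n^2\le d\le m^2n^2$, the infimum $\rho^*(d)$ of the achievable ratios satisfies*
$$
\tfrac1{10}\min\{n,\ m^2n^2/d\}\ \le\ \rho^*(d)\ \le\ 90\min\{n,\ m^2n^2/d\}.\tag{5}
$$

The proof is in App. B.5. Shampoo has ratio below $2n$, so it is within a factor $2+o(1)$ of every linear scheme of size $o(m^2n)$.

The theorem concerns fixed measurements that must work for every $F$. It does not cover measurements that depend on earlier estimates, such as SOAP's second moment. Nor does it cover random sketches that succeed with high probability for each fixed $F$.

### 5.2 Gradient pairs: a dimension-free closed form

Let $G'$ be an independent copy of $G$, and define
$$
\hat L=\mathbb E\big[\langle G,G'\rangle\,GG'^T\big],\qquad \hat R=\mathbb E\big[\langle G,G'\rangle\,G^TG'\big].
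$$
These matrices have the same sizes as $L$ and $R$.

**Corollary 5.2 (Paired statistics).** *The matrices $\hat L$ and $\hat R$ are PSD, and*
$$
\Big\|F-\frac{\hat R^{1/2}\otimes\hat L^{1/2}}{(\operatorname{Tr}\hat L)^{1/2}}\Big\|^2\le3\operatorname{opt}(F).
$$
*If their eigenbases replace $U_L$ and $U_R$, the ratios of Eigen-Adam and SOAP for the target $F$ are at most $2$ and $3$, respectively.*

The proof is in App. B.6. This closed form has the same structure and objective as Theorem 3.1 of Gong et al., and it is within a factor $3$ of the true minimum.

## 6 Related Work

**Optimizers from structured approximation.** Shampoo is due to Gupta et al. (2018) and SOAP to Vyas et al. (2024). Van Loan and Pitsianis (1993) reduced the best Kronecker product to a singular value problem. Our question is how much is lost by using cheap statistics instead. The power-iteration view of Morwani et al. (2024), with a standard one-step estimate, leads to a ratio of order $m+n$. The exact constant in (1) also requires control of the interaction between the errors in the two factors.

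George et al. (2018) and Eschenhagen et al. (2025) show that refitting eigenvalues cannot increase the Frobenius error. Theorem 3.3 gives the exact worst case after refitting. McCormack and Hoff (2023) study $F_{\rm Sh}$ as a statistical estimator, and Liu et al. (2026) study Kronecker fitting under Bregman divergences.

**Matrix inequalities.** Fitting a Kronecker product to $F^{1/2}$ is equivalent to computing the doubly minimized Petz Rényi mutual information of order $\frac12$ (see Burri, 2025). Schmitt et al. (2026) bound the loss from replacing an optimal factor by the marginal in such divergences. Lemma 3 below is a form of the operator inequality in their proof, and the upper bound in Theorem 4.2(a) follows by applying it in each mode. Part (b) needs an additional argument. Lemma 4 uses the operator-mean method of Petz (1996) and Hiai and Petz (2012), with a function whose operator monotonicity is due to Nakamura (1989).

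**Low-rank approximation and sketching.** The determinant argument for (2) comes from cross approximation (Zamarashkin and Osinsky, 2018). The proof of (4) adapts the null-space argument of Cohen et al. (2009) to the PSD cone. The upper bound of order $m^2n^2/d$ is a standard use of restricted isometries (Candès and Plan, 2011). Random sketches can achieve ratios near $1$ for each fixed input (Clarkson and Woodruff, 2009).

## 7 Conclusion

We have replaced the surrogate derivations of Shampoo, Eigen-Adam and SOAP by exact approximation ratios. For the target $F$, growth with the dimension is unavoidable for small fixed linear states. It disappears for the target $F^{1/2}$, or with paired statistics.

These results concern exact expectations and Frobenius error, and make no claim about training speed. The exact value of $\rho_\theta$ for $\frac12<\theta<1$ and the sampling error of the paired statistics remain open.

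## Appendix A: Background

We use the following known facts.

**(F1) Matrix powers** (Bhatia, 1997, Ch. V). For $0<p\le1$, the map $X\mapsto X^p$ is monotone and concave on PSD matrices. It satisfies $V^*X^pV\preceq(V^*XV)^p$ for every isometry $V$. At $X\succ0$, its derivative multiplies the $(i,j)$ entry, in an eigenbasis of $X$, by the divided difference of $t^p$ at the eigenvalues $\lambda_i,\lambda_j$.

**(F2) Operator means** (Löwner's theorem; Kubo and Ando, 1980). Suppose $f>0$ on $(0,\infty)$, $f(1)=1$, and $f$ continues analytically to a self-map of the upper half-plane. Then $f$ is operator monotone. For $X,Y\succ0$, the mean $M(X,Y)=X^{1/2}f(X^{-1/2}YX^{-1/2})X^{1/2}$ satisfies $V^*M(X,Y)V\preceq M(V^*XV,V^*YV)$ for every isometry $V$.

**(F3) Oblique projections** (see Szyld, 2006). If $\Pi^2=\Pi$ on a Hilbert space and $\Pi\notin\{0,\mathrm{Id}\}$, then $\|\mathrm{Id}-\Pi\|_{\rm op}=\|\Pi\|_{\rm op}$.

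**(F4) Gaussian measurements** (Candès and Plan, 2011; Davidson and Szarek, 2001). There is an absolute constant $c_0\ge2$ with the following property. Let $d\ge c_0\max\{p,q\}$, and let $\mathcal A:\mathbb R^{p\times q}\to\mathbb R^d$ have independent $N(0,1/d)$ entries. With positive probability, $\|\mathcal AX\|^2\ge\frac12\|X\|^2$ for all $X$ of rank at most $2$, and $\|\mathcal A\|_{\rm op}\le\sqrt{pq/d}+2$.

## Appendix B: Theory and proofs

We begin with four lemmas. The first describes the residual of a best Kronecker product.

**Lemma 1.** *Let $C\ne0$ be PSD. Rescale $C$ so that a minimizer for $\operatorname{opt}(C)$ is $A\otimes B$ with $\|A\|=\|B\|=1$. Put $E=C-A\otimes B$ and $\varepsilon=\|E\|$. Define a map $\mathcal E$ between spaces of symmetric matrices by $\langle\mathcal EX,Y\rangle=\langle E,X\otimes Y\rangle$. Then*
$$
\mathcal EA=0,\qquad\mathcal E^*B=0,\qquad\|\mathcal E\|_{\rm op}\le\min\{1,\varepsilon\}.
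$$

*Proof.* The minimizer is nonzero because $\langle C,I\rangle>0$. The pair $(A,B)$ maximizes $\langle C,A\otimes B\rangle$ over unit-norm PSD pairs, with value $1$.

The map $\mathcal TX=\operatorname{Tr}_1[(X\otimes I)C]$ and its adjoint preserve PSD matrices. Maximality and the equality case of Cauchy–Schwarz therefore give $\mathcal TA=B$ and $\mathcal T^*B=A$. Since $\mathcal E=\mathcal T-B\langle A,\cdot\rangle$, the two identities follow.

For symmetric $X,Y$ we have $X\otimes Y\preceq|X|\otimes|Y|$, so $\|\mathcal T\|_{\rm op}=1$. The map $\mathcal E$ is $\mathcal T$ composed with the orthogonal projection onto $A^\perp$, so $\|\mathcal E\|_{\rm op}\le1$. Cauchy–Schwarz gives $\|\mathcal E\|_{\rm op}\le\varepsilon$. ∎

**Lemma 2.** *In the setting of Lemma 1, let $X=xA+X_\perp$ and $Y=yB+Y_\perp$ be orthogonal decompositions of symmetric matrices, with $x,y>0$. Put*
$$
\xi=\frac{\|X_\perp\|^2}{x^2},\qquad\eta=\frac{\|Y_\perp\|^2}{y^2},\qquad w=\frac{\langle\mathcal EX_\perp,Y_\perp\rangle}{xy}.
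$$
*Then $\operatorname{err}(C,X\otimes Y)\le\varepsilon^2+\xi+\eta+\omega$, where $\omega=\max\{0,-2w-3\xi\eta\}$.*

*Proof.* By Lemma 1,
$$
\operatorname{err}(C,X\otimes Y)=1+\varepsilon^2-\frac{(1+w)^2}{(1+\xi)(1+\eta)}.
$$
We have $(1+w)^2\ge1+2w\ge1-3\xi\eta-\omega$. Since $(\xi+\eta)^2\ge4\xi\eta$, we also have $1-3\xi\eta\ge(1-\xi-\eta)(1+\xi)(1+\eta)$. The fraction is therefore at least $1-\xi-\eta-\omega$. ∎

The next two lemmas do not use $m\le n$, so they hold for either partial trace.

**Lemma 3** (cf. Schmitt et al., 2026). *If $\theta\in[\frac12,1]$, $A\succeq0$ and $\|A\|=1$, then $\operatorname{Tr}_1[(A\otimes I)F^\theta]\preceq L^\theta$.*

*Proof.* Rotate so that $A$ is diagonal, with entries $a_i\in[0,1]$. Let $F_{ii}$ be the diagonal blocks of $F$. Sum over the indices with $a_i>0$. Using $a_i\le a_i^{2-2\theta}$, $\sum a_i^2=1$ and (F1),
$$
\sum a_i(F^\theta)_{ii}\preceq\sum a_i(F_{ii})^\theta\preceq\sum a_i^2\Big(\frac{F_{ii}}{a_i^2}\Big)^\theta\preceq\Big(\sum F_{ii}\Big)^\theta\preceq L^\theta.\qquad∎
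$$

**Lemma 4.** *If $\theta\in[\frac12,1]$ and $F,F'$ are PSD, then*
$$
\|(\operatorname{Tr}_1F)^\theta-(\operatorname{Tr}_1F')^\theta\|^2\le n^{2\theta-1}\|F^\theta-F'^{\,\theta}\|^2.
$$

*Proof.* The map $\mathcal VH=I_n\otimes H/\sqrt n$ is an isometry, and $\operatorname{Tr}_1=\sqrt n\,\mathcal V^*$. This settles $\theta=1$. Otherwise let $z=1-\theta\in(0,\frac12]$ and
$$
f(t)=\Big(\int_0^1(1-u+ut)^{-z}\,du\Big)^{-1/z}.
$$
For $\operatorname{Im}t>0$ and $u>0$, the integrand lies in the convex sector $-z\pi<\arg<0$. So does the integral, and hence $\operatorname{Im}f(t)>0$. Let $M$ be the mean given by (F2). For scalars $x,y>0$,
$$
\theta M(x,y)^{-z}=\theta\int_0^1\big((1-u)x+uy\big)^{\theta-1}du,
$$
which is the divided difference of $t^\theta$ at $x,y$.

For $F\succ0$, let $\mathcal M_F$ be the mean of the commuting operators $H\mapsto FH$ and $H\mapsto HF$. By (F1), the derivative of $F\mapsto F^\theta$ is $\theta\mathcal M_F^{-z}$. The derivative of $C\mapsto(\operatorname{Tr}_1C^{1/\theta})^\theta$ at $C=F^\theta$ is therefore
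$$
\mathcal J=\sqrt n\,\mathcal M_L^{-z}\,\mathcal V^*\mathcal M_F^{z}.
$$

Compression by $\mathcal V$ turns left and right multiplication by $F$ into left and right multiplication by $L/n$. Thus (F2) gives $\mathcal V^*\mathcal M_F\mathcal V\preceq\mathcal M_L/n$. Since $2z\le1$, (F1) gives
$$
\mathcal V^*\mathcal M_F^{2z}\mathcal V\preceq(\mathcal V^*\mathcal M_F\mathcal V)^{2z}\preceq n^{-2z}\mathcal M_L^{2z}.
$$
Hence $\mathcal J\mathcal J^*\preceq n^{2\theta-1}\mathrm{Id}$. Integrating along the segment from $F^\theta$ to $F'^{\,\theta}$ proves the claim for positive definite matrices. The general case follows by continuity. ∎

The lower bounds use two further observations.

**First-order errors.** Suppose $C_\delta=K+\delta C'+o(\delta)$ and $Q_\delta=K+\delta Q'+o(\delta)$, with $K\ne0$. Since $\operatorname{err}(C,Q)=\operatorname{err}(C-Q,Q)$, continuity gives
$$
\operatorname{err}(C_\delta,Q_\delta)=\delta^2\operatorname{err}(C'-Q',K)+o(\delta^2).\tag{6}
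$$

**Ties.** Our examples for the rotated methods have diagonal partial traces and use the standard basis. Add to $F$ a small multiple of a Kronecker sum of diagonal matrices with distinct positive entries. The partial traces stay diagonal and acquire simple spectra, which forces this basis up to signs and order. The errors and benchmarks change arbitrarily little.

In all examples, $P=e_1e_1^T$ and $P'=I-P$, with sizes determined by context.

### B.1 Proof of Theorem 3.1

**Inequality (1).** Apply Lemma 1 to $C=F$. Put $s=\operatorname{Tr}A\ge1$ and $t=\operatorname{Tr}B\ge1$, so that $r(A)=s^2$ and $r(B)=t^2$. The matrices $U=I_n-sA$ and $V=I_m-tB$ satisfy $\|U\|^2=n-s^2$ and $\|V\|^2=m-t^2$. We have the orthogonal decompositions
$$
R=tA+\mathcal E^*V,\qquad L=sB+\mathcal EU.
$$
In Lemma 2 this gives
$$
\xi=\frac{\|\mathcal E^*V\|^2}{t^2},\qquad\eta=\frac{\|\mathcal EU\|^2}{s^2},\qquad st\,w=\langle V,\mathcal E\mathcal E^*\mathcal EU\rangle.
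$$

We bound $w$ from below using the positivity of $F$. Both $I-A$ and $I-B$ are PSD, so
$$
0\le\langle F,(I-A)\otimes(I-B)\rangle=(s-1)(t-1)+\langle V,\mathcal EU\rangle.\tag{7}
$$
Define the PSD operators $\mathcal D_1=\varepsilon^2\mathrm{Id}-\mathcal E^*\mathcal E$ and $\mathcal D_2=\varepsilon^2\mathrm{Id}-\mathcal E\mathcal E^*$. Put $d_1=\|\mathcal D_1^{1/2}U\|$ and $d_2=\|\mathcal D_2^{1/2}V\|$. The singular value decomposition of $\mathcal E$ shows that $\mathcal E\mathcal D_1=\mathcal D_2^{1/2}\mathcal E\mathcal D_1^{1/2}$. By (7) and $\|\mathcal E\|_{\rm op}\le1$,
$$
st\,w=\varepsilon^2\langle V,\mathcal EU\rangle-\langle\mathcal D_2^{1/2}V,\mathcal E\mathcal D_1^{1/2}U\rangle\ge-\varepsilon^2(s-1)(t-1)-d_1d_2.
$$
Since $2(1-s^{-1})(1-t^{-1})\le(1-s^{-2})+(1-t^{-2})$, it follows that
$$
\omega\le\varepsilon^2(1-s^{-2})+\varepsilon^2(1-t^{-2})+\frac{d_1^2}{s^2}+\frac{d_2^2}{t^2}.
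$$
By the definitions of $d_1$ and $d_2$,
$$
\eta+\frac{d_1^2}{s^2}=\varepsilon^2\Big(\frac n{s^2}-1\Big),\qquad\xi+\frac{d_2^2}{t^2}=\varepsilon^2\Big(\frac m{t^2}-1\Big).
$$
Lemma 2 now gives $\operatorname{err}(F,R\otimes L)\le\varepsilon^2\big(1+\frac{n-1}{s^2}+\frac{m-1}{t^2}\big)$, which is (1).

**Inequality (2).** Choose orthonormal bases $(X_i)$ of $\mathbb R^{n\times n}$ and $(Y_j)$ of $\mathbb R^{m\times m}$, with $X_1=I/\sqrt n$ and $Y_1=I/\sqrt m$. Let $\Gamma_{ij}=\langle F,X_i\otimes Y_j\rangle$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Gamma$. Kronecker products have coefficient matrices of rank at most one. By the Eckart–Young theorem, $\sum_{j\ge2}\sigma_j^2\le\operatorname{opt}(F)$.

We have $\Gamma_{11}=\operatorname{Tr}F/\sqrt{mn}$, and the coefficients of $F_{\rm Sh}$ are $\Gamma_{i1}\Gamma_{1j}/\Gamma_{11}$. By Cauchy–Binet, the squares of all $2\times2$ minors of $\Gamma$ sum to $\sum_{i<j}\sigma_i^2\sigma_j^2$. Therefore
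$$
\Gamma_{11}^2\|F-F_{\rm Sh}\|^2=\sum_{i,j\ge2}(\Gamma_{11}\Gamma_{ij}-\Gamma_{i1}\Gamma_{1j})^2\le\sum_{i<j}\sigma_i^2\sigma_j^2\le\|F\|^2\operatorname{opt}(F).
$$
This is (2).

**Sharpness.** We treat a general power $\theta$ for later use. Choose $F$ with
$$
F^\theta=P\otimes P+\delta P'\otimes P'.
$$
Then $\operatorname{opt}(F^\theta)\le(m-1)(n-1)\delta^2$, while $R^\theta=P+(m-1)^\theta\delta P'$ and $L^\theta=P+(n-1)^\theta\delta P'$. By (6),
$$
\operatorname{err}(F^\theta,R^\theta\otimes L^\theta)=(m-1)(n-1)\delta^2\big[1+(m-1)^{2\theta-1}+(n-1)^{2\theta-1}\big]+o(\delta^2).\tag{8}
$$
At $\theta=1$ the bracket equals $m+n-1$. Also at $\theta=1$,
$$
F-F_{\rm Sh}=\delta\big((n-1)P-P'\big)\otimes\big((m-1)P-P'\big)+o(\delta).
$$
Its squared norm is $mn(m-1)(n-1)\delta^2+o(\delta^2)$. Letting $\delta\to0$ proves that both constants are sharp. ∎

### B.2 Proof of Theorems 3.2 and 3.3

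**Upper bounds.** Work in the method's basis. Rescale $F$ so that a minimizer for its benchmark is $A\otimes B$ with $\|A\|=\|B\|=1$, and put $E=F-A\otimes B$.

In each tensor factor, split matrices into a diagonal part $d$ and an off-diagonal part $o$. This splits $F$ orthogonally as $F^{dd}+F^{do}+F^{od}+F^{oo}$, and the method returns $F^{dd}$. Put $a=\|A^o\|$, $b=\|B^o\|$ and $s=\operatorname{Tr}A\ge1$.

Since $L$ is diagonal, $\operatorname{Tr}_1F^{do}=0$. As $F^{do}=A^d\otimes B^o+E^{do}$, we obtain
$$
sB^o=-\operatorname{Tr}_1E^{do},\qquad\text{and hence}\qquad b^2\le n\|E^{do}\|^2.
$$
The first identity says that $F^{do}=((\mathrm{Id}-\Pi)\otimes\mathrm{Id})E^{do}$, where $\Pi X=A^d\operatorname{Tr}(X)/s$. The map $\Pi$ is a rank-one idempotent with
$$
\|\Pi\|_{\rm op}^2=n\|A^d\|^2/s^2\le n(1-a^2).
$$
By (F3),
$$
\|F^{do}\|^2\le n(1-a^2)\|E^{do}\|^2\le n\|E^{do}\|^2-a^2b^2.\tag{9}
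$$

For Eigen-Adam, $A$ is diagonal, so $F^{od}=E^{od}$ and $F^{oo}=E^{oo}$. By (9), the squared error is at most $n\|E\|^2$.

For SOAP, $R$ is also diagonal. The same argument with the factors exchanged gives
$$
\|F^{od}\|^2\le m\|E^{od}\|^2-a^2b^2.
$$
Finally,
$$
\|F^{oo}\|^2=\|A^o\otimes B^o+E^{oo}\|^2\le2a^2b^2+2\|E^{oo}\|^2.
$$
When we add these two bounds to (9), the terms in $a^2b^2$ cancel. Since $2\le m\le n$, the sum is at most $n\|E\|^2$.

**Sharpness.** Let $A\succ0$ be diagonal, with $\operatorname{Tr}A=1$ and $A\ne I/n$. Let $W$ be symmetric with zero diagonal and $\|W\|=1$. For small $\delta>0$, take
$$
F=A\otimes I+\delta(A-I/n)\otimes W\succ0.
$$
Then $L=I$ and $R=mA$. In the standard basis both methods return $A\otimes I$, with squared error $\delta^2(\|A\|^2-1/n)$.

For $c=1-1/(n\|A\|^2)$, the competitor $A\otimes(I+c\delta W)$ has squared error
$$
\frac{\delta^2(\|A\|^2-1/n)}{n\|A\|^2}.
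$$
Both ratios are therefore at least $n\|A\|^2$, which tends to $n$ as $A\to P$. ∎

This $F$ is diagonal in the product of the standard basis with an eigenbasis of $W$. It thus belongs to both methods' own families, as claimed in Sec. 3.3.

### B.3 Proof of Theorem 4.2

Normalize so that $\operatorname{Tr}F=1$, and put $C=F^{1/2}$, so that $\|C\|=1$. Let $K=S\otimes A_1\otimes\dots\otimes A_k\in\mathcal K$ maximize $\langle C,K\rangle$ among products of unit-norm factors. Call the maximum $\alpha\in(0,1]$. Then $\Delta=1-\alpha^2$.

As in Lemma 1, contracting $C$ with all factors except $A_j$ gives $\alpha A_j$. Lemma 3, with the other modes grouped together, yields $\alpha A_j\preceq L_j^{1/2}$. Hence the matrix $Q=S\otimes L_1^{1/2}\otimes\dots\otimes L_k^{1/2}$ satisfies
$$
\|Q\|=1,\qquad Q\succeq\alpha^kK,\qquad\langle C,Q\rangle\ge\alpha^{k+1}.\tag{10}
$$
We also use Bernoulli's inequality in the form
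$$
2(1-\alpha^p)\le p(1-\alpha^2)\qquad(p\ge2).\tag{11}
$$

**Upper bound in (a).** Here $Q=F_{\rm Sh}^{1/2}$. By (10) and (11), $\|C-Q\|^2\le2(1-\alpha^{k+1})\le(k+1)\Delta$.

**Upper bound in (b).** Work in the rotated basis $(e_x)$, in which $Q$ is diagonal with entries $q_x$. Put
$$
c_x=C_{xx},\quad f_x=\|Ce_x\|=\sqrt{F_{xx}},\quad\kappa_x=\|Ke_x\|,\quad h_x=(KCK)_{xx},\quad\pi_x=(CK)_{xx}.
$$
Then $\|C-F_{\rm rot}^{1/2}\|^2=2(1-\beta)$, where $\beta=\sum_xc_xf_x$. By (11), it suffices to prove $\beta\ge\alpha^{k+2}$.

Cauchy–Schwarz gives $|\pi_x|\le f_x\kappa_x$. Cauchy–Schwarz for the PSD form $C$ gives $\pi_x^2\le c_xh_x$. Together,
$$
|\pi_x|^3\le c_xf_xh_x\kappa_x.
$$
If $q_x=0$, then $Ke_x=0$ by (10), so $\pi_x=0$. We omit these indices from the sums below.

Let $Q^+$ be the pseudoinverse of $Q$. The relation $K\preceq\alpha^{-k}Q$ implies $K^{1/2}Q^+K^{1/2}\preceq\alpha^{-k}I$, and hence $KQ^+K\preceq\alpha^{-k}K$. Therefore
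$$
\sum_x\frac{h_x}{q_x}=\operatorname{Tr}(CKQ^+K)\le\alpha^{1-k}.
$$
Also $\sum_x\kappa_xq_x\le\|K\|\|Q\|=1$. Since $\sum_x\pi_x=\alpha$, Hölder's inequality gives
$$
\alpha^3\le\Big(\sum_xc_xf_x\Big)\Big(\sum_x\frac{h_x}{q_x}\Big)\Big(\sum_x\kappa_xq_x\Big)\le\beta\,\alpha^{1-k}.
$$
This proves $\beta\ge\alpha^{k+2}$.

**Sharpness in (a).** We now drop the normalization. Take $F^{1/2}=P^{\otimes k}+\delta(e_2e_2^T)^{\otimes k}$. Then $\Delta\le\delta^2$ and $L_j^{1/2}=P+\delta e_2e_2^T$. By (6), the squared error after the best rescaling is $(k+1)\delta^2+o(\delta^2)$.

**Sharpness in (b).** In $\mathbb R^{N+1}$, let $Z$ be the orthogonal projection onto the span of $(0,1,\dots,1)^T$. Put $A=P+\delta(P'-Z)$, and define
$$
C=F^{1/2}=\begin{cases}A^{\otimes k}+\delta\|A\|^{k-1}Z^{\otimes k},&k\ge2,\ n_0=1,\\ P\otimes A+\delta Z\otimes Z,&k=1,\ n_0=N+1.\end{cases}
$$
In both cases there are $\ell=\max\{k,2\}$ modes of size $N+1$, and $\Delta\le\delta^2+o(\delta^2)$. Since $AZ=0$, each $L_j$ is proportional to $A^2+\delta^2Z=P+\delta^2P'$. We may therefore use the standard basis.

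The squared error is $\sum_x2f_x(f_x-c_x)$, and every term is nonnegative. We count two kinds of indices.

- There are $kN$ indices that differ from $(1,\dots,1)$ in one rotated mode and nowhere else. They have $f_x=\delta\sqrt{1-1/N}$ and $c_x=\delta(1-1/N)$. Since $1-\sqrt{1-1/N}\ge1/(2N)$, they contribute at least $k(1-1/N)\delta^2$.
- There are $N^\ell$ indices whose $\ell$ coordinates all differ from $1$. They have $f_x=\delta N^{-\ell/2}+o(\delta)$ and $c_x=\delta N^{-\ell}+o(\delta)$. They contribute $2(1-N^{-\ell/2})\delta^2+o(\delta^2)$.

Letting $\delta\to0$ shows that the ratio is at least $(k+2)(1-1/N)$. Now let $N\to\infty$. ∎

### B.4 Proof of Theorem 4.1

**The range $\frac12\le\theta\le1$.** The lower bound follows from (8). Theorems 4.2(a) and 3.1 match it at the two endpoints.

For the upper bound, apply Lemma 1 to $C=F^\theta$. Decompose $R^\theta=xA+X_\perp$ and $L^\theta=yB+Y_\perp$ orthogonally. Lemma 3 gives $R^\theta\succeq A$ and $L^\theta\succeq B$, so $x,y\ge1$.

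Let $F'=(A\otimes B)^{1/\theta}$. The $\theta$-th powers of its partial traces are multiples of $A$ and $B$. Lemma 4 therefore gives $\|X_\perp\|^2\le m^\gamma\varepsilon^2$ and $\|Y_\perp\|^2\le n^\gamma\varepsilon^2$. In the notation of Lemma 2,
$$
\xi+\eta\le(m^\gamma+n^\gamma)\varepsilon^2,\qquad-2w-3\xi\eta\le2\varepsilon\sqrt{\xi\eta}-3\xi\eta\le\varepsilon^2/3.
$$
This proves (3).

The two remaining examples have $m=n=2$. They extend to all sizes by padding with zeros.

**The range $\theta<\frac12$.** Let $u_\pm=(\cos\phi,\pm\sin\phi)^T$ with $\phi>0$ small, and let
$$
F=P\otimes u_+u_+^T+P'\otimes u_-u_-^T.
$$
This is a projection, so $F^\theta=F=I\otimes P+O(\phi)$. Put $\delta=(\tan\phi)^{2\theta}$. Then $\phi=o(\delta)$, so $\operatorname{opt}(F^\theta)=o(\delta^2)$. However, $R^\theta\otimes L^\theta$ is proportional to $I\otimes(P+\delta P')$. By (6), its squared error is $2\delta^2+o(\delta^2)$.

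**The range $\theta>1$.** Let $F=P\otimes I+\delta P'\otimes P$. Then $F^\theta=P\otimes I+o(\delta)$, so $\operatorname{opt}(F^\theta)=o(\delta^2)$. Here $R=2P+\delta P'$ and $L=I+\delta P$. Thus $R^\theta\otimes L^\theta$ is proportional to $P\otimes I+\theta\delta P\otimes P+o(\delta)$. By (6), its squared error is $\theta^2\delta^2/2+o(\delta^2)$.

In both ranges no finite ratio is possible. ∎

### B.5 Proof of Theorem 5.1

**Lower bounds.** Suppose the scheme has finite ratio $\rho$. Let $\Pi$ be the orthogonal projection onto the span of $W_1,\dots,W_d$. Take $A\succ0$ and a traceless symmetric $m\times m$ matrix $W$, both of unit norm. Put
$$
K=A\otimes I,\qquad T=A\otimes W,\qquad H=T-\Pi T,\qquad\mu=\|\Pi T\|^2.
$$
Then $T\perp K$ and $\|H\|^2=\langle H,T\rangle=1-\mu$.

Since $\operatorname{opt}(K)=0$, the scheme returns a multiple of $K$ on input $K$. For small $\delta$, the matrix $F=K+\delta H$ is PSD and has the same state as $K$. The scheme's squared error on $F$ is therefore at least
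$$
\langle F,T\rangle^2=\delta^2(1-\mu)^2.
$$
The competitor $A\otimes(I+\delta(1-\mu)W)$ shows that $\operatorname{opt}(F)\le\delta^2\mu(1-\mu)$. Hence
$$
(\rho+1)\mu\ge1,\tag{12}
$$
which also holds trivially when $\mu=1$. By continuity, (12) holds for $A=uu^T$ with $\|u\|=1$.

Now draw $u$ uniformly from the unit sphere of $\mathbb R^n$. Independently, draw $W$ uniformly from the unit sphere of traceless symmetric matrices. This space has dimension $D=m(m+1)/2-1\ge m^2/2$. For symmetric $X$,
$$
\mathbb E\big[\langle uu^T,X\rangle uu^T\big]=\frac{2X+\operatorname{Tr}(X)I}{n(n+2)}.
$$
The second-moment operator of $T$ is thus a sum of two PSD operators. The first has operator norm $2/(n(n+2)D)$, and the second has trace $1/(n+2)$. Since $\Pi$ has rank at most $d$,
$$
\mathbb E\mu\le\frac{2d}{n(n+2)D}+\frac1{n+2}\le\frac{1+4d/(m^2n)}{n+2}.
$$
Averaging (12) proves (4).

The output is a PSD Kronecker product, so $\rho\ge1$. Therefore $2\rho\ge\rho+1\ge\frac15\min\{n,m^2n^2/d\}$, which is the lower bound in (5).

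**Upper bound.** Shampoo stores at most $2n^2\le d$ numbers and has ratio below $2n$. It remains to achieve the ratio $90m^2n^2/d$.

Identify matrices with their $n^2\times m^2$ coefficient arrays, as in App. B.1. Fix a map $\mathcal A$ satisfying (F4). Since $d\le m^2n^2$, we have $\|\mathcal A\|_{\rm op}\le3mn/\sqrt d$. Store $\mathcal AF$. The measurement matrices can be symmetrized because $F$ is symmetric.

Return a PSD Kronecker product $Q$ minimizing $\|\mathcal A(F-Q)\|$. A minimizer exists because $\mathcal A$ is bounded below on this closed cone. If $K$ attains $\operatorname{opt}(F)$, then the coefficient array of $Q-K$ has rank at most $2$. Hence
$$
\|Q-K\|\le\sqrt2\,\|\mathcal A(Q-K)\|\le2\sqrt2\,\|\mathcal A(F-K)\|\le6\sqrt2\,\frac{mn}{\sqrt d}\,\|F-K\|.
$$
By the triangle inequality, the ratio is at most $(1+6\sqrt2)^2m^2n^2/d<90m^2n^2/d$. ∎

### B.6 Proof of Corollary 5.2

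By independence, $F^2=\mathbb E[\langle G,G'\rangle gg'^T]$. Hence $\hat L=\operatorname{Tr}_1F^2$ and $\hat R=\operatorname{Tr}_2F^2$, and both are PSD. The first inequality is Theorem 4.2(a) applied to $F^2$, with $k=2$.

The resulting approximation is diagonal in the product of eigenbases of $\hat R$ and $\hat L$. Projecting $F$ onto all matrices diagonal in that basis can only reduce the error. This proves the claim for SOAP.

For Eigen-Adam, normalize so that $\|F\|=1$, and apply (10) to $F^2$ with $k=1$. It gives a unit-norm matrix $Q=S\otimes\hat L^{1/2}$ with $\langle F,Q\rangle\ge\alpha^2$, where $\operatorname{opt}_{\rm d}(F)=1-\alpha^2$. This $Q$ is diagonal in the method's basis. The squared error is therefore at most
$$
\operatorname{err}(F,Q)\le1-\alpha^4\le2\operatorname{opt}_{\rm d}(F).\qquad∎
$$
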